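# A Critical Temperature for Value Backup and Exploration in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Monte-Carlo Tree Search (MCTS) uses an $\alpha$-divergence at temperature $\tau$ to define a tree policy and a backup between the average and the maximum. Existing guarantees do not say which $\alpha$ and $\tau$ work when the tree is exponentially larger than the budget. We answer this question for all $\alpha\ge1$ on the Synthetic Tree, whose edges carry independent rewards, as the depth $D$ grows. There is an explicit critical temperature. Above it, exponentially many simulations are needed to reach a terminal node. Just below it, maximum entropy search ($\alpha=1$) finds a path within $\varepsilon D$ of the optimum in $D\exp((\kappa+o(1))/\sqrt\varepsilon)$ expansions. This is optimal among all algorithms that grow a tree from the root, including the explicit constant $\kappa$. The cost stays linear in $D$ under arbitrary bounded evaluation errors, and $O(D^2)$ rollouts suffice when only terminal returns are observed. Conversely, approaching the optimum in subexponential time forces $\alpha=1$ and forces $\tau$ to tend to its critical value. UCT and Power-UCT, with their usual scaling, stay a constant factor below the optimum for every polynomial budget.

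## 1 Introduction

Monte-Carlo Tree Search grows a small part of a large decision tree by repeated simulation. Two choices define it: the rule that selects actions and the operator that backs up values. The average backup of UCT (Kocsis and Szepesvári, 2006) tends to underestimate the optimum, and the maximum tends to overestimate it (Coulom, 2006). Dam et al. (2022) placed several intermediate operators in one family based on the $\alpha$-divergence. They proposed tuning $\alpha$ to balance exploration and exploitation.

Their guarantees fix the tree and let the number of simulations grow, with unspecified dependence on the depth. MCTS, however, is used when almost all of the tree will never be seen. The question behind their framework is therefore which backup and exploration rules find good decisions in that regime. We answer it on the family they use to compare these rules, the Synthetic Tree of Xiao et al. (2019), with the depth tending to infinity.

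First, we prove that maximum entropy search runs in time linear in the depth, on any tree in which most nodes have a sufficiently good continuation (Theorem 1). On the Synthetic Tree this holds below a critical temperature $\tau_c$, even with biased or rollout-based evaluations, and the path found approaches the optimum as $\tau\uparrow\tau_c$ (Theorem 2). The resulting trade-off between cost and accuracy is optimal (Theorem 3).

Second, we show that no other choice with $\alpha\ge1$ succeeds. Higher temperatures need exponential time (Theorem 4). Lower temperatures, and all sparse regularizers, discard every near-optimal path (Theorem 5). The advantage of Tsallis over Shannon entropy observed on shallow trees thus reverses on deep ones.

Finally, we prove that UCT and Power-UCT cannot approach the optimum in polynomial time (Theorem 6). This separates regularized search from UCT superpolynomially on typical instances.

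## 2 Related Work

**Backup operators.** MENTS (Xiao et al., 2019) uses a softmax backup, and Power-UCT (Dam et al., 2020) uses a power mean. Dam et al. (2022) treat general convex regularizers, including the Tsallis entropy of TENTS. Shah et al. (2022), Painter et al. (2023) and Dam et al. (2024) prove further rates in the number of simulations. None of these gives a budget polynomial in the depth.

**Exploration.** Coquelin and Munos (2007) and Orseau and Munos (2024) construct trees on which UCT is super-exponentially slow, because a tempting sibling starves the optimal action. Theorem 6 uses that mechanism, and shows that it occurs along every near-optimal path of a random tree. Selection from the frontier using path priors and values also appears in Ye et al. (2026). Rohatgi et al. (2025) show that backtracking prevents errors in an approximate regularized optimal value from compounding. Our evaluator only approximates the value of random play.

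**Search in random trees.** Linear-time algorithms designed for trees with independent rewards go back to Karp and Pearl (1983); see also Aldous (1992, 1998). Pemantle (2009) bounds their cost from above and below by survival probabilities, whose asymptotics were found by Gantert et al. (2011). The lower bound in Theorem 3 adapts Pemantle's counting of good vertices. Our contribution there is that regularized MCTS attains it.

**Growing trees.** We use the exponential-clock description of tree growth (Aldous and Shields, 1988; Barlow et al., 1997). Barlow et al. prove linear growth when the weight of a node is a deterministic increasing exponential of its depth. Near $\tau_c$ our weights are random and decrease along almost every ray, so we need a different argument.

## 3 Preliminaries

### 3.1 Synthetic Tree

The states are the nodes of a $K$-ary tree, and each action leads to one child. We write $|v|$ for depth, $va$ for a child of $v$, and $u\succeq v$ if $u$ is $v$ or a descendant of $v$. Nodes of depth $D$ are *terminal*, and $z$ always denotes one of them.

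The edge into $v$ has reward $X_v$. Rewards are i.i.d., with an atomless law on $[0,1]$ of mean $\mu$; the benchmark uses the uniform law. When convenient we extend them below depth $D$. Let $S_v$ be the sum of the rewards from the root to $v$, and put
$$m_v=S_v+\mu(D-|v|).$$
The law and $K\ge2$ are fixed. "With high probability" (w.h.p.) refers to $D\to\infty$.

Let $\psi(t)=\log(K\,\mathbb Ee^{tX})$. Since the law is bounded and atomless, some $t^*>0$ solves $\psi(t^*)=t^*\psi'(t^*)$ (Gantert et al., 2011, Example 1.4). Put $x^*=\psi'(t^*)$, so that $\mu<x^*<\operatorname{ess\,sup}X$. It is classical that $\max_zS_z/D\to x^*$. We call $z$ **$\varepsilon$-optimal** if $S_z\ge(x^*-\varepsilon)D$. Markov's inequality gives, for all $d$ and all real $y$,
$$\mathbb E\,\#\{v:|v|=d,\ S_v\ge x^*d+y\}\le e^{-t^*y}.\tag{1}$$

Let $\varrho(\varepsilon)$ be the probability that some infinite ray from the root satisfies $S_v\ge(x^*-\varepsilon)|v|$ at all its nodes. Theorem 1.2 of Gantert et al. (2011) states that, as $\varepsilon\to0$,
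$$\log\varrho(\varepsilon)\sim-\kappa/\sqrt\varepsilon,\qquad \kappa=\pi\sqrt{t^*\psi''(t^*)/2}.\tag{2}$$
In particular $\varrho(\varepsilon)>0$ for every $\varepsilon>0$. Outside (2), $\pi$ denotes a policy.

### 3.2 Regularized Monte-Carlo Tree Search

For $\alpha>1$, the $\alpha$-divergence from the uniform policy and its maximum are
$$\Omega_\alpha(\pi)=\frac{K^{\alpha-1}\sum_a\pi_a^\alpha-1}{\alpha(\alpha-1)},\qquad \Lambda_\alpha=\frac{K^{\alpha-1}-1}{\alpha(\alpha-1)}.$$
For $\alpha=1$ they are $\sum_a\pi_a\log(K\pi_a)$ and $\log K$.

Each node has an evaluation $F(v)$ of the total return, including the rewards already collected. The search tree starts as the root alone, and its unexpanded nodes form the *frontier*. A frontier node has value $V(v)=F(v)$. An expanded node has value
$$V(v)=\max_\pi\Big\{\sum_a\pi_aV(va)-\tau\Omega_\alpha(\pi)\Big\}.\tag{3}$$
One simulation has three steps.

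1. **Selection.** Descend from the root, sampling from the maximizer of (3), until a frontier node is reached.
2. **Expansion.** Unless this node is terminal, add its children and evaluate them.
3. **Backup.** Recompute (3) along the path.

The case $\tau=0$ is greedy selection with the maximum backup. The case $\tau=\infty$ is uniform selection with the average backup. Let $N$ be the index of the first simulation that selects a terminal node, and let $\hat z$ be that node.

Up to depth-dependent shifts of the values, $\alpha=1$ is MENTS and $\alpha=2$ is TENTS at temperature $K\tau$. In both cases new nodes are evaluated by an estimate of the regularized value of random play. We omit their forced uniform exploration, for a reason given in Section 5.

We consider three evaluation models.

- **Exact:** $F(v)=m_v$.
- **Biased:** given the rewards, the $F(v)$ are independent and $\mathbb E[(F(v)-m_v)^2\mid\text{rewards}]\le\sigma^2$. This includes errors of size $\sigma$ chosen by an adversary who sees all rewards.
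- **Rollouts:** $F(v)$ is the mean of $\lceil D+s^2\rceil$ independent uniform rollouts from $v$. A rollout ending at $z$ returns only $S_z$, plus independent centered noise of variance at most $s^2$. Here $s$ may depend on $D$.

### 3.3 Power-UCT

A simulation of Power-UCT is a path from the root to a terminal $z$, and we let it observe $S_z$ without noise. For $p\ge1$, let $Q_v(n)$ be the power mean of order $p$ of the first $n$ returns through $v$.

Suppose a node has $n$ previous visits, of which $n_a$ went to child $a$. If some child is unvisited, the algorithm picks one such child uniformly. Otherwise it maximizes the index
$$Q_{va}(n_a)+B\sqrt{\log n/n_a}.$$
UCT is the case $p=1$. Dividing returns by $D$ and using exploration constant $C$ corresponds to $B=CD$.

## 4 Maximum Entropy Search in Deep Trees

In this section $\alpha=1$ and $0<\tau<\infty$. The proofs are in Appendix A.

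### 4.1 Regularized Backup and Tree Policy

For our first result, the uniform policy in $\Omega_1$ may be replaced by any positive prior. Let $\pi_0(u)$ be the prior probability of the path to $u$, which is $K^{-|u|}$ in the uniform case. Define
$$w_u=\pi_0(u)e^{F(u)/\tau}.$$
Call $v$ *$(W,\delta)$-recoverable* if some path $v=u_0,u_1,\dots$ to a terminal node satisfies $\log(w_{u_j}/w_v)\ge\delta j-W$ for all $j$.

**Theorem 1.** *Fix arbitrary evaluations and a positive prior, and let $W\ge0$, $\delta>0$. Let $I$ be the number of nodes of the search tree at time $N$ that are not $(W,\delta)$-recoverable. There is $M=M(K,W,\delta)$ such that*
$$\mathbb EN\le MD+2\,\mathbb EI.$$

### 4.2 Convergence Below the Critical Temperature

Return to the uniform prior. Each step multiplies the weight by about $e^{(X-\mu)/\tau}/K$. Weights can therefore grow along a path whose average reward exceeds $\mu+\tau\log K$. This leads to
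$$\tau_c=\frac{x^*-\mu}{\log K}.$$
For $K=2$ and uniform rewards, $x^*\approx0.815$, $\tau_c\approx0.45$ and $\kappa\approx0.9$.

**Theorem 2 (Linear time).** *Fix $\tau\in(0,\tau_c)$ and any of the three evaluation models. There is $M$, independent of $D$ and $s$, such that w.h.p. $\mathbb E[N\mid\text{rewards}]\le MD$. For every $\gamma<\mu+\tau\log K$, w.h.p. $S_{\hat z}\ge\gamma D$.*

**Corollary 1.** *For every $\varepsilon>0$, any fixed positive $\tau\in(\tau_c-\varepsilon/\log K,\ \tau_c)$ yields an $\varepsilon$-optimal terminal w.h.p. In the rollout model the number of rollouts is $O(D(D+s^2))$ in probability.*

### 4.3 Optimality

**Theorem 3 (Optimal cost).** *In the exact model the following hold, with $o(1)\to0$ as $\varepsilon\to0$.*

*(a) At $\tau=\tau_c-(\varepsilon-\varepsilon^2)/\log K$, the node $\hat z$ is $\varepsilon$-optimal w.h.p., and*
$$\mathbb EN\le D\exp\big((\kappa+o(1))/\sqrt\varepsilon\big).$$

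*(b) Consider any algorithm that repeatedly expands a frontier node and observes the $K$ rewards below it. Let $D\ge D_0(\varepsilon)$. If its tree contains an $\varepsilon$-optimal terminal with probability at least $1/2$, then its expected number of expansions is at least $D\exp((\kappa-o(1))/\sqrt\varepsilon)$.*

**Remarks.** The constant $\tau_c$ need not be known. Since $\tau_c<1/\log K$, one can interleave runs at all multiples of $\varepsilon/(2\log K)$ below $1/\log K$ and keep the best terminal found. In the exact model this still gives an $\varepsilon$-optimal terminal in linear time.

## 5 $\alpha$-divergence in Deep Trees

We now consider all $\alpha\ge1$ in the exact model. Put $\tau_c(\alpha)=(x^*-\mu)/\Lambda_\alpha$, so that $\tau_c(1)=\tau_c$. The next two theorems are uniform over the stated ranges of $\tau$. They are proved in Appendix B.

**Theorem 4 (High temperature).** *For $\alpha\ge1$ and $\delta>0$ there is $c>0$ with the following property. For $\tau\in[\tau_c(\alpha)+\delta,\infty]$, w.h.p. no terminal node enters the search tree in $e^{cD}$ simulations.*

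**Theorem 5 (Sparse policies and low temperature).**

*(a) For $\alpha>1$ and $0<\bar\tau<\infty$ there is $\varepsilon>0$ with the following property. For $\tau\in[0,\bar\tau]$, w.h.p. no $\varepsilon$-optimal terminal ever enters the search tree.*

*(b) For $\alpha=1$ and $\delta\in(0,\tau_c)$ there are $\varepsilon,c>0$ with the following property. For $\tau\in[0,\tau_c-\delta]$, w.h.p. no $\varepsilon$-optimal terminal enters the search tree in $e^{cD}$ simulations.*

Call a search *asymptotically optimal* if the best terminal return in its tree, divided by $D$, tends to $x^*$ in probability.

**Corollary 2 (Classification).** *Fix $\alpha\ge1$ and temperatures $\tau_D\in[0,\infty]$. If regularized search is asymptotically optimal with $e^{o(D)}$ simulations, then $\alpha=1$ and $\tau_D\to\tau_c$. Conversely, for every $M_D\to\infty$ there are $\tau_D\to\tau_c$ for which $\alpha=1$ is asymptotically optimal with $M_DD$ simulations.*

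*Proof.* Apply Theorems 4 and 5 along subsequences. For the converse, apply Theorem 2 with $\tau=\tau_c-1/k$, and let $k$ grow slowly enough with $D$. ∎

**Remarks.** The E3W rule of Dam et al. (2022) mixes in the uniform policy. During the first $n$ simulations the mixing weight is at least $\lambda=\min\{1,\epsilon_0K/\log(n+1)\}$, for a fixed $\epsilon_0>0$. Each action then has probability at most $1-\lambda/2$. The frontier has at most $Kn$ nodes, so a node of depth $D-1$ is selected within $n$ simulations with probability at most $Kn^2e^{-\lambda(D-1)/2}$. With one expansion per simulation, this rule therefore needs $e^{\Omega(\sqrt D)}$ simulations for every $\alpha$ and $\tau$.

## 6 Power Mean Backup in Deep Trees

**Theorem 6 (Lower bound for Power-UCT).** *Fix $p\in[1,\infty)$, $\beta>0$ and $A\ge1$. There is $\varepsilon>0$ such that, uniformly over $B\ge D^{1/2+\beta}$, w.h.p. none of the first $D^A$ simulations of Power-UCT ends at an $\varepsilon$-optimal terminal.*

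The condition on $B$ says that the bonus dominates the fluctuation $\sqrt D$ of one rollout. It covers every fixed exploration constant $C>0$. Given the same observations, maximum entropy search needs only $O(D^2)$ rollouts for every fixed $\varepsilon$.

*Proof (sketch).* We show that the estimate at a node never falls much below the value of random play from it. At most nodes, it also does not rise much above that value during the first $\delta B^2\log D$ visits. A sibling with a constant lead therefore caps the visits to such a node for polynomial time. Every near-optimal path contains such a pair. Appendix C gives the full proof.

## 7 Conclusion

We determined which $\alpha$-divergence searches with $\alpha\ge1$ approach the optimum of a deep Synthetic Tree in subexponential time. Only maximum entropy search near its critical temperature does so. It attains the optimal expansion cost and tolerates bounded evaluation errors, while UCT and Power-UCT need superpolynomially many rollouts.

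The analysis does not cover $\alpha<1$, stochastic transitions or two-player games. We also do not know whether $\varepsilon$ in Theorem 6 can be chosen independently of $A$.

## References

- D. Aldous. Greedy search on the binary tree with random edge-weights. *Combin. Probab. Comput.* 1, 1992.
- D. Aldous. A Metropolis-type optimization algorithm on the infinite tree. *Algorithmica* 22, 1998.
- D. Aldous, P. Shields. A diffusion limit for a class of randomly-growing binary trees. *Probab. Theory Relat. Fields* 79, 1988.
- M. Barlow, R. Pemantle, E. Perkins. Diffusion-limited aggregation on a tree. *Probab. Theory Relat. Fields* 107, 1997.
- P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. *UAI*, 2007.
- R. Coulom. Efficient selectivity and backup operators in Monte-Carlo tree search. *Computers and Games*, 2006.
- T. Dam, P. Klink, C. D'Eramo, J. Peters, J. Pajarinen. Generalized mean estimation in Monte-Carlo tree search. *IJCAI*, 2020.
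- T. Dam, C. D'Eramo, J. Peters, J. Pajarinen. A unified perspective on value backup and exploration in Monte-Carlo tree search. arXiv:2202.07071, 2022.
- T. Dam, O.-A. Maillard, E. Kaufmann. Power mean estimation in stochastic Monte-Carlo tree search. arXiv:2406.02235, 2024.
- N. Gantert, Y. Hu, Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 2011.
- R. Karp, J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence* 21, 1983.
- L. Kocsis, C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.
- L. Orseau, R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
- M. Painter, M. Baioumy, N. Hawes, B. Lacerda. Monte Carlo tree search with Boltzmann exploration. *NeurIPS*, 2023.
- R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.* 19, 2009.
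- D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv preprint, 2025.
- D. Shah, Q. Xie, Z. Xu. Nonasymptotic analysis of Monte Carlo tree search. *Operations Research* 70, 2022.
- C. Xiao, R. Huang, J. Mei, D. Schuurmans, M. Müller. Maximum entropy Monte-Carlo planning. *NeurIPS*, 2019.
- J. Ye et al. MATCHA: bridging the gap between sample and wall-clock efficiency in model-based multi-agent reinforcement learning. arXiv:2611.40255, 2026.

## Appendix A. Maximum Entropy Search

We first describe the search by independent clocks (Lemma 1). We then charge its expansions to the $D$ nodes of the winning path (Lemma 2). Lemma 3 shows that exceptional nodes are rare in every search tree.

### A.1 Counting Expansions

Draw all evaluations in advance. Let $E_u$ be independent standard exponential variables, and put $C_u=E_u/w_u$ and $T_v=\sum_{u\preceq v}C_u$.

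**Lemma 1.** *Up to time $N$, the sequence of selected nodes has the law of the nodes listed by increasing $T_v$. The whole run is obtained by selecting each terminal $z$ again at the points of an independent Poisson process of rate $w_z$ after $T_z$.*

*Proof.* By induction in (3), $\pi_0(v)e^{V(v)/\tau}$ is the total weight of the frontier nodes $u\succeq v$. The tree policy chooses children in proportion to these totals. The product along a path telescopes, so a frontier node $u$ is selected with probability proportional to $w_u$. Memoryless clocks of rates $w_u$ produce the same choices. ∎

Put $T^*=\min_zT_z$, and define
$$\Theta_v=\min_{z\succeq v}\sum_{v\preceq u\preceq z}C_u,\qquad G_v=\min_{z\not\succeq v}T_z-\sum_{u\prec v}C_u,$$
the latter for non-root $v$. The variable $G_v$ uses no clock in the subtree of $v$. Almost surely, at time $N$,
$$v\text{ is in the tree}\iff G_v>0,\qquad v\text{ has been selected}\iff C_v<G_v,\qquad v\preceq\hat z\iff\Theta_v<G_v.$$

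**Lemma 2.** *For each non-root $v$, let $G_v$, a threshold $t_v$ and an event $\mathcal R_v$ be measurable with respect to a $\sigma$-field $\mathcal G_v$. Suppose that on $\mathcal R_v$*
$$\mathbb P(C_v\le t_v\mid\mathcal G_v)\le\frac1{2K},\qquad \mathbb P(\Theta_v\le t_v\mid\mathcal G_v)\ge\rho.\tag{4}$$
*Let $I$ count the nodes with $G_v>0$ for which $\mathcal R_v$ fails. Then $\mathbb EN\le2+2D/\rho+2\,\mathbb EI$.*

*Proof.* A selected non-root node falls into one of three cases:

1. it is counted by $I$;
2. $\mathcal R_v$ holds, $G_v>0$ and $C_v\le t_v$;
3. $\mathcal R_v$ holds and $G_v>t_v$.

At most $KN$ nodes have $G_v>0$. By the first inequality in (4), the expected number in case 2 is at most $\mathbb EN/2$. By the second,
$$\rho\,\mathbb P(\mathcal R_v,\ G_v>t_v)\le\mathbb P(\Theta_v<G_v)=\mathbb P(v\preceq\hat z),$$
and the right side sums to $D$. Hence $\mathbb EN\le1+\mathbb EI+\mathbb EN/2+D/\rho$. Since $N$ is bounded by the number of nodes, we may rearrange. ∎

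For $a>0$, the series $\Sigma(a)=\sum_{j\ge0}E_je^{-aj}$ is almost surely finite. It lies below any given positive number with positive probability. Indeed, Markov's inequality controls a far tail, and finitely many initial terms can be made small.

**Proof of Theorem 1.** Let $\mathcal G_v$ be generated by the clocks outside the subtree of $v$, and put $t_v=1/(2Kw_v)$. At a recoverable node, $w_v\Theta_v$ is stochastically dominated by $e^W\Sigma(\delta)$. So (4) holds with $\rho=\mathbb P(e^W\Sigma(\delta)\le1/(2K))>0$. ∎

### A.2 Random Rewards and Evaluation Errors

For $|v|<D$ define
$$\eta_v=\operatorname*{avg}_{z\succeq v}(S_z-m_v),\qquad \omega_v=\sigma^2+1+\eta_v^2+\frac1D\operatorname*{avg}_{z\succeq v}(S_z-m_v)^2.$$
For $|v|\ge D$ put $\eta_v=0$ and $\omega_v=\sigma^2+1$. Take $\sigma=0$ outside the biased model. In all three models the errors $\zeta_v=F(v)-m_v$ are independent given the rewards, and $\mathbb E[\zeta_v^2\mid\text{rewards}]\le\omega_v$.

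The quantity $\eta_v$ gives weight $K^{-j}$ to each centered reward at distance $j$ below $v$. The squared weights sum to at most one, so Hoeffding's inequality gives
$$\mathbb P(|\eta_v|>y)\le2e^{-2y^2}.\tag{5}$$
The same bound holds for $(S_z-m_v)/\sqrt D$. By the Jensen and Cauchy–Schwarz inequalities, $\mathbb Ee^{c\omega_v}\le2$ for some $c>0$ independent of $v$ and $D$.

Put $\gamma_\tau=\mu+\tau\log K$ and $\delta=(x^*-\gamma_\tau)/3$. Call $v$ *$W$-good* if some infinite ray $v=u_0,u_1,\dots$ satisfies, for all $j$,
$$S_{u_j}-S_v\ge(\gamma_\tau+2\delta)j-W,\qquad \sum_{i<j}\omega_{u_i}\le Wj.$$
This depends only on the rewards strictly below $v$.

A *cluster at $v$* is a finite connected set $\mathcal A$ whose top node is $v$. There are at most $(eK)^k$ such clusters of size $k$. The boundary $\partial\mathcal A$ consists of the children of its nodes that lie outside it. It has at most $K|\mathcal A|$ elements, and their subtrees are disjoint.

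**Lemma 3.** *(a) $\mathbb P(v\text{ is }W\text{-good})\to1$ as $W\to\infty$, uniformly in $v$ and $D$.*

*(b) For some $W$, w.h.p. every cluster $\mathcal A$ at the root with $|\mathcal A|\ge D$ has at most $|\mathcal A|/(8K)$ nodes that are not $W$-good.*

*Proof.* A uniform descent from $v\in\mathcal A$ exits through a given boundary descendant $u$ with probability $K^{-d}$, where $d=|u|-|v|$. Splitting the centered return at $u$ gives
$$\omega_v\le\sigma^2+1+\sum_{u\in\partial\mathcal A,\ u\succ v}K^{-d}(4d^2+2\omega_u).$$
Sum over $v$, using $\sum_{d\ge1}K^{-d}\le1$ and $\sum_{d\ge1}d^2K^{-d}\le6$. We obtain $\sum_{\mathcal A}\omega\le C_0|\mathcal A|+2\sum_{\partial\mathcal A}\omega$ for a constant $C_0$. The last sum has independent terms. A Chernoff bound and a union bound over clusters give a constant $C_1$ such that, for $y\ge0$,
$$\mathbb P\Big(\text{some cluster at }v\text{ has }\sum_{\mathcal A}\omega>C_1|\mathcal A|+y\Big)\le e^{-cy/2}.\tag{6}$$

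(a) Each of the $K^{\lfloor W\rfloor}$ descendants at distance $\lfloor W\rfloor$ independently starts, with probability $\varrho(\delta)$, a ray staying above slope $x^*-\delta=\gamma_\tau+2\delta$. One such ray gives the first condition. Inequality (6) with $y=W-C_1$ gives the second condition for all rays at once.

(b) Choose $r$ with $K^{1-r}\le1/(24K)$, and put $b=1/(24K(r+1))$. We remove three sets from $\mathcal A$.

First remove the nodes with no boundary descendant within distance $r$. Each has exit probabilities summing to one over distances $d>r$. Their number is thus at most $|\partial\mathcal A|\sum_{d>r}K^{-d}\le|\mathcal A|/(24K)$.

Next, apply (6) with $y=D$. For large $W_0$, w.h.p. every cluster under consideration has at most $b|\mathcal A|$ nodes with $\omega>W_0$. Remove these nodes and their ancestors within distance $r$.

Finally, let $q_0$ bound the probability that a node is not $W_0$-good. A fixed cluster of size $k$ has more than $bk$ such boundary nodes with probability at most $2^{Kk}q_0^{bk}$. By (a), this is at most $(2eK)^{-k}$ for large $W_0$. So w.h.p. it happens for no cluster of size at least $D$. Remove the ancestors within distance $r$ of these boundary nodes.

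At most $|\mathcal A|/(8K)$ nodes have been removed. Each remaining node reaches a $W_0$-good node within $r$ steps, through nodes with $\omega\le W_0$. It is therefore $(W_0+r)$-good. ∎

**Proof of Theorem 2.** Condition on the rewards, so that the clocks are independent. Put $\bar w_u=K^{-|u|}e^{m_u/\tau}$, so that $C_u=E_ue^{-\zeta_u/\tau}/\bar w_u$.

Let $v$ be $W$-good, and stop its ray at depth $D$. Along it, $\log(\bar w_{u_j}/\bar w_v)\ge(2\delta j-W)/\tau$. Chebyshev's inequality and summation by parts give
$$\mathbb P(\exists j:\ |\zeta_{u_j}|>y+\delta j)\le W\sum_{j\ge0}(y+\delta j)^{-2},$$
which tends to zero as $y\to\infty$. Outside this event,
$$\bar w_v\Theta_v\le e^{(W+y)/\tau}\sum_jE_{u_j}e^{-\delta j/\tau}.\tag{7}$$
Also $\mathbb P(\bar w_vC_v\le a)\le W/y^2+ae^{y/\tau}$. Choose $y$ large and then $a$ small. Then (4) holds at every $W$-good node, with $t_v=a/\bar w_v$ and a constant $\rho>0$.

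The search tree at time $N$ is a cluster of size between $D$ and $KN$. On the event of Lemma 3(b) we have $I\le N/8$, and Lemma 2 gives $\mathbb E[N\mid\text{rewards}]\le MD$.

Now write $\gamma=\gamma_\tau-2\delta'$ and $t=D/\bar w_{\rm root}$. By Lemma 3(a) and (7), the variables $\bar w_{\rm root}T^*$ are tight, so $T^*\le t$ w.h.p. If $S_z<\gamma D$, then $\bar w_z/\bar w_{\rm root}\le e^{-2\delta'D/\tau}$. Hence
$$\mathbb P(C_z\le t)\le\frac{\sigma^2+1}{(\delta'D)^2}+De^{-\delta'D/\tau}=o(1/D).$$
The event $\{\hat z=z,\ T^*\le t\}$ implies the independent events $G_z>0$ and $C_z\le t$. Its probability, summed over such $z$, is at most $K\,\mathbb E[N\mid\text{rewards}]\cdot o(1/D)=o(1)$. ∎

### A.3 Optimality

**Proof of Theorem 3(a).** Here $\gamma_\tau=x^*-\varepsilon+\varepsilon^2$, so Theorem 2 shows that $\hat z$ is $\varepsilon$-optimal w.h.p.

For the cost we apply Lemma 2 without conditioning on the rewards. Let $\mathcal G_v$ be generated by all rewards not strictly below $v$ and all $E_u$ with $u\not\succeq v$. Put $t_v=1/(2Kw_v)$. The variable $w_v\Theta_v$ is independent of $\mathcal G_v$.

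Fix $x_1>x^*$ with $p_1=\mathbb P(X\ge x_1)>0$, and put $a=(x_1-x^*)/\tau_c$. Consider the event that a prescribed path of $k$ edges from $v$ has all rewards at least $x_1$, and continues into a ray staying above slope $x^*-\varepsilon+2\varepsilon^2$. It has probability $p_1^k\varrho(\varepsilon-2\varepsilon^2)$. On this event,
$$w_v\Theta_v\le\sum_{j<k}E_je^{-aj}+e^{-ak}\sum_{j\ge0}E_{k+j}e^{-\varepsilon^2j/\tau_c},$$
where the $E_j$ are the exponential variables along the path.

The first sum is at most $1/(4K)$ with probability at least $p_0=\mathbb P(\Sigma(a)\le1/(4K))$. For some $k=O(\log(1/\varepsilon))$, the second term has mean at most $1/(8K)$. So (4) holds at every node with
$$\rho=\tfrac12p_0p_1^k\varrho(\varepsilon-2\varepsilon^2)=\exp\big(-(\kappa+o(1))/\sqrt\varepsilon\big),$$
by (2). ∎

**Proof of Theorem 3(b).** Put $\varepsilon'=\varepsilon+\varepsilon^2$. Call a node *promising* if it starts a path of length $\ell$ staying above slope $x^*-\varepsilon'$. By König's lemma we can choose $\ell=\ell(\varepsilon)$ so that this has probability at most $2\varrho(\varepsilon')$. Nothing below a node is seen before its expansion. The expected number of promising expanded nodes is therefore at most $2\varrho(\varepsilon')$ times the expected number of expansions.

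Let $v_0,\dots,v_D$ be an $\varepsilon$-optimal path. Put $R_j=S_{v_j}-(x^*-\varepsilon')j$ and $\underline R_j=\min_{i\ge j}R_i$. Then $\underline R_0\le0$ and $\underline R_D\ge\varepsilon^2D$. The sequence $\underline R$ increases at step $j$ only if $R_j=\underline R_j$, and then by at most one. So at least $\varepsilon^2D-\ell$ non-terminal nodes of the path are promising. All are expanded if $v_D$ is in the tree.

The expected number of expansions is thus at least $(\varepsilon^2D-\ell)/(4\varrho(\varepsilon'))$, and (2) finishes the proof. ∎

## Appendix B. $\alpha$-divergence

**Lemma 4.** *Let $0<\tau<\infty$, and let $\pi$ attain the maximum in (3). If $\pi_a>0$, then*
$$\tau K^{\alpha-1}\log\pi_a\le V(va)-V(v)-\tau\Lambda_\alpha.$$
*If $\alpha>1$ and $V(vb)-V(va)>\tau K^{\alpha-1}/(\alpha-1)$ for some $b$, then $\pi_a=0$.*

*Proof.* For $\alpha=1$ the first claim is an equality. For $\alpha>1$, put $k=\tau K^{\alpha-1}/(\alpha-1)$. The optimality conditions give $\lambda$ with $V(va)=\lambda+k\pi_a^{\alpha-1}$ on the support of $\pi$, and $V(va)\le\lambda$ elsewhere. This proves the second claim. Substitution in (3) gives
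$$V(v)+\tau\Lambda_\alpha=\lambda+k\Big(\frac{\alpha-1}{\alpha}\sum_b\pi_b^\alpha+\frac1\alpha\Big)\le\lambda+k.$$
Now use $1-\pi_a^{\alpha-1}\le-(\alpha-1)\log\pi_a$. ∎

**Proof of Theorem 4.** Let $n=e^{cD}$. Choosing the uniform policy in (3) gives, with sums over the frontier,
$$V(\text{root})\ge\sum_uK^{-|u|}m_u\ge\mu D-\sum_uK^{-|u|}|u|\ge\mu D-\log_K(Kn).$$
The last step bounds the entropy of a distribution on at most $Kn$ points.

By (1), w.h.p. all nodes of depth $D-1$ have $m_u\le x^*D+o(D)$. Sum Lemma 4 along the path to such a frontier node. Its selection probability is at most
$$\exp\Big(\frac{-(\tau-\tau_c(\alpha))\Lambda_\alpha D+cD/\log K}{\tau K^{\alpha-1}}+o(D)\Big).$$
For small $c$ this is at most $e^{-3cD}$, uniformly in $\tau\ge\tau_c(\alpha)+\delta$. For $\tau=\infty$ the probability is $K^{1-D}$. A union bound over simulations and frontier nodes gives $Kn^2e^{-3cD}\to0$. ∎

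**Lemma 5.** *Suppose each node with $1\le|v|\le D/2$ may be* blocked. *Assume that along any fixed path, given its rewards, these events are independent, and each has probability at least $q>0$ when $X_v\le\mu$. Then for some $\varepsilon=\varepsilon(q)>0$, w.h.p. every $\varepsilon$-optimal terminal has a blocked ancestor.*

*Proof.* Put $p^*=\mathbb E[e^{t^*X};X\le\mu]/\mathbb Ee^{t^*X}>0$. The expected number of $\varepsilon$-optimal terminals without a blocked ancestor is at most
$$K^D\,\mathbb E\Big[e^{t^*(S_z-(x^*-\varepsilon)D)}\prod_{v\preceq z,\ 1\le|v|\le D/2}\big(1-q\mathbf 1\{X_v\le\mu\}\big)\Big]=e^{t^*\varepsilon D}(1-qp^*)^{\lfloor D/2\rfloor}.$$
This tends to zero for small $\varepsilon$. ∎

From now on, fix a sibling $v'$ of each non-root node $v$.

**Proof of Theorem 5(a).** Give each node its own sequence of random numbers for its successive draws. Policies are invariant under a common shift of the values. So the value $Y_k$ of $V(v')-m_{v'}$ after $k$ visits depends only on the rewards and random numbers in the subtree of $v'$. It is defined whether or not these visits occur.

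Suppose a visit to $v'$ expands $u$, which had probability $\pi(u)$ of being reached from $v'$. Keeping the old policies in (3) shows that the increment of $Y$ is at least $\pi(u)$ times the increment of $V(u)$. The latter is at least
$$\xi=\max_\pi\Big\{\sum_a\pi_a(X_{ua}-\mu)-\bar\tau\Omega_\alpha(\pi)\Big\}.$$
This variable is bounded and independent of the past and of $u$. It almost surely exceeds the average of the $X_{ua}-\mu$, because $\Omega_\alpha$ vanishes to second order at the uniform policy. Hence $\mathbb E\xi>0$, and $\mathbb Ee^{-\theta\xi}\le1$ for some $\theta>0$.

By Jensen's inequality, $\mathbb Ee^{-\theta x\xi}\le1$ for all $x\in[0,1]$. Visits ending at a terminal change nothing, so $e^{-\theta Y_k}$ is a supermartingale. From any time on, with conditional probability at least $1/2$, $Y$ never falls more than $(\log2)/\theta$ below its current value.

Fix $a>0$ with $\mathbb P(X\ge\mu+a)>0$. Choose $k_0$ with
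$$\frac aK\sum_{i\le k_0}\frac1i>\frac{\bar\tau K^{\alpha-1}}{\alpha-1}+\frac{\log2}\theta.$$
Call $v$ blocked if all of the following hold.

1. $X_{v'}>\mu$, and all siblings of $v'$ have reward at most $\mu$.
2. Each of the first $k_0$ visits to $v'$ expands a most probable frontier node of its subtree, and reveals only rewards of at least $\mu+a$.
3. The parent's first $k_0$ random numbers select $v'$, under the policies that arise while only $v'$ has been selected.
4. $Y_k\ge Y_{k_0}-(\log2)/\theta$ for all $k\ge k_0$.

At the $i$-th visit, a most probable frontier node has probability at least $1/(Ki)$. So condition 2 has probability bounded below, and under it the $i$-th visit raises $Y$ by at least $a/(Ki)$. Under conditions 1 and 2, $v'$ has the largest value in condition 3, so each draw selects it with probability at least $1/K$. Thus $v$ is blocked with probability at least a constant $q>0$ whenever $X_v\le\mu$. Different nodes on a path use disjoint randomness.

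If $v$ is blocked, then after $k_0$ visits the lead of $v'$ over the unexpanded node $v$ always exceeds the threshold in Lemma 4. So $v$ is never selected. This is also true for $\tau=0$. Lemma 5 finishes the proof. ∎

**Proof of Theorem 5(b).** The case $\tau=0$ is covered by (a). Otherwise use Lemma 1. Put $a=\delta\log K/(2\tau_c)$, $b=2(2+1/a)$ and $n=\lfloor e^{aD/2}\rfloor$. Call $v$ blocked if all of the following hold.

1. $X_v\le\mu<X_{v'}$.
2. Some ray from $v'$ stays above slope $x^*-(\delta/2)\log K$.
3. The terminal on the leftmost such ray is selected $n$ times within clock time $b/w_{v'}$ of the parent's expansion.
4. $E_v>b$.

Along that ray, the weight at distance $j$ is at least $w_{v'}e^{aj}$. The time in condition 3 therefore has mean at most $(2+1/a)/w_{v'}$, and condition 3 has conditional probability at least $1/2$. So Lemma 5 applies, with $q$ independent of $\tau$ and $D$.

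If $v$ is blocked, then $w_v\le w_{v'}$, so $n$ simulations take place before $v$ is selected. ∎

## Appendix C. Power-UCT

Put
$$L=\log D,\qquad \nu=L^2\sqrt D,\qquad \theta=\nu/B\le L^2D^{-\beta},\qquad n_1=B^2D^{-\beta}\ge D^{1+\beta}.$$
We consider only nodes visited, and counts attained, in the first $D^A$ simulations. The depth $D$ is large, and constants do not depend on $B$ or $D$.

Let $U_v=m_v+\eta_v$ be the average terminal return below $v$. It is the average of the $U_{va}$. Let $\eta_v^{(r)}$ be the part of $\eta_v$ contributed by the first $r$ levels below $v$.

For the $i$-th simulation through $v$, let $y_i$ be its deepest node that was visited earlier, with the convention $y_1=v$. Write its return as $m_{y_i}+\phi_i$.

**Lemma 6.** *For some $c_1>0$, w.h.p. all nodes satisfy $m_v\ge c_1D$ and $S_v\le x^*|v|+\sqrt D$. Also w.h.p., all visited nodes satisfy, for all $n$ and $r$,*
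$$\Big|\sum_{i\le n}\phi_i\Big|\le L\sqrt{Dn},\quad |\phi_n|\le L\sqrt D,\quad \sum_{i\le n}\phi_i^2\le D(2n+L^2),\quad |\eta_v-\eta_v^{(r)}|\le LK^{-r/2}.$$

*Proof.* The bound on $S_v$ follows from (1). If $|v|\le D/2$, then $m_v\ge\mu D/2$. For deeper nodes, choose $t$ with $K\mathbb Ee^{-tX}\le e^{-2}$. By Markov's inequality, w.h.p. all nodes of depth $\lceil D/2\rceil$ have $S_v\ge D/(2t)$.

Given the past and the chosen path, $\phi_i$ is a sum of at most $D$ unused centered rewards. Hoeffding's inequality gives $\mathbb E[e^{\phi_i^2/D}\mid\text{past}]\le3$. Likewise, all rewards below $v$ are unused when $v$ is first chosen. By the Azuma–Hoeffding and Markov inequalities, each displayed bound fails with probability $e^{-\Omega(L^2)}$. There are polynomially many visited nodes, counts and values of $r$. ∎

We work on this event in Lemmas 7–10. For numbers $s_i\in[0,D]$, any weighted average, and $m\in[c_1D,D]$, we have
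$$0\le(\operatorname{avg}s_i^p)^{1/p}-\operatorname{avg}s_i\le c_2\operatorname{avg}(s_i-m)^2/D.\tag{8}$$
This follows from $s^p\le m^p+pm^{p-1}(s-m)+O(D^{p-2})(s-m)^2$ and the concavity of $y^{1/p}$.

**Lemma 7 (Balance).** *Suppose $v$ has $n\ge1$ visits. Suppose that whenever one of them used the index, every child satisfied $|Q_{va}(n_a)-U_v|\le g+\nu/\sqrt{n_a}$ at its count at that time. Assume*
$$\theta+\frac gB\sqrt{\frac n{\log(n+1)}}\le\chi\le1.$$
*Then, for an absolute constant $c_3$, the current counts satisfy*
$$|n_a-n/K|\le(1-1/K)(1+c_3\chi n).$$
*In particular, $n_a\le4n/5$ if $n\ge2$ and $c_3\chi\le1/20$.*

*Proof.* Let $n_a\ge2$. Consider the last selection of $a$, made when $v$ had $n'\ge2$ visits, and put $\ell=\sqrt{\log n'}$. Comparing its index with that of a child $b$ gives
$$(1-\theta/\ell)\sqrt{(n_a-1)/n_b}\le1+\theta/\ell+2g\sqrt{n'}/(B\ell).$$
Since $n'/\log n'\le2n/\log(n+1)$, we get $n_a-n_b\le1+c_3\chi n$. This is trivial when $n_a\le1$. Averaging the pairwise differences gives the claim. ∎

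**Lemma 8 (Few visits).** *There is a constant $c_0$ such that $|Q_v(n)-U_v|\le c_0+\nu/\sqrt n$ whenever $n\le n_1$. If $2\le n\le n_1$, each child has at most $4n/5$ visits.*

*Proof.* We use induction from the terminals, where $Q_z=U_z$. Lemma 6 gives $|U_{va}-U_v|\le1+2L$. So Lemma 7 applies at $v$ and its descendants with $g=3L$ and $\chi=D^{-\beta/3}$. This gives the second claim.

Let $n_u$ be the count of $u$ when $v$ has $n$ visits. Let $e_j$ be the maximum of $|n_u-nK^{-j}|$ at distance $j$ below $v$. Then
$$e_{j+1}\le(1/K+c_3\chi)e_j+1+c_3\chi nK^{-j}.$$
For $j\le r=\lfloor\log_Kn\rfloor=O(L)$, this gives $e_j\le4+O(\chi jnK^{-j})$.

At distance $r$, counts are at most $K+5$. A count of at least two strictly decreases along every edge. So each $y_i$ lies within distance $r+K+5$ of $v$. Now
$$\frac1n\sum_{i\le n}(m_{y_i}-m_v)=\sum_{u\succ v}\frac{(n_u-1)_+}n(X_u-\mu)=\eta_v^{(r)}+O(1).$$
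Indeed, level $j\le r$ contributes an error of at most $5K^j/n+O(\chi j)$, and each of the remaining $K+5$ levels contributes at most one.

By Lemma 6, the average return differs from $U_v$ by at most $O(1)+L\sqrt{K/n}+L\sqrt{D/n}$. By (8) with $m=m_v$, the power mean adds $O(1+L^2/n)$. The implied constants do not involve $c_0$, so the induction closes. ∎

**Lemma 9 (Lower bound at all counts).** *For all $v$ and $n$, $Q_v(n)\ge U_v-c_0-1-\nu/\sqrt n$.*

*Proof.* Put $\lambda=1/(AL)$. We prove by induction from the terminals that
$$Q_v(n)\ge U_v-c_0-\lambda\log n-\nu/\sqrt n.$$
Lemma 8 covers $n\le n_1$. Let $n>n_1$, and put $\ell=\sqrt{\log n}$ and $R=U_v-c_0-\lambda\log(n/K)$.

Consider the last selection of a child $a$ with $n_a\ge2$, made at parent count $n'$. Its index was at least the average index. By the induction hypothesis and Jensen's inequality, that average was at least
$$R+(B\sqrt{\log n'}-\nu)\sqrt{K/n'}\ \ge\ R+(B\ell-\nu)\sqrt{K/n}.$$
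Here we used that $(B\sqrt{\log x}-\nu)/\sqrt x$ decreases for $x\ge4$, and exceeds its value at $n$ for $x=2,3$. Therefore
$$Q_{va}(n_a-1)\ge R+(B\ell-\nu)\sqrt{K/n}-B\ell/\sqrt{n_a-1}.$$

A power mean dominates the average, and $kQ_{va}(k)$ is nondecreasing in $k$. So $nQ_v(n)\ge\sum_a(n_a-1)Q_{va}(n_a-1)$, where terms with $n_a=1$ are zero. Using $\sum_a\sqrt{n_a-1}\le\sqrt{Kn}$, we obtain
$$Q_v(n)\ge R-\frac{KD}n-\nu\sqrt{\frac Kn}-\frac{B\ell K^{3/2}}{n^{3/2}}=R-o(1/L).$$
The error is smaller than $\lambda\log K$, which closes the induction. ∎

Call $v$ *$h$-tame* if $|\eta_u|\le h+|u|-|v|$ for all $u\succeq v$.

**Lemma 10 (Tame nodes).** *For every $h$ there is $\delta>0$ such that the following hold at $h$-tame nodes $v$, with $n_2=\lfloor\delta B^2L\rfloor$. For $n_1<n\le n_2$, $Q_v(n)\le U_v+c_0+2$. The first $n_2$ returns through $v$ are at most $m_v+o(D)$.*

*Proof.* Only $O(L)$ indices $r$ satisfy $(4/5)^rn_2>n_1$. For these put
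$$g_r=2h+2r+c_0+4,\qquad \chi_r=\theta+g_r\sqrt\delta\,(4/5)^{r/2},\qquad \Delta_r=Kg_r\Big(\frac1{n_1}+c_3\chi_r\Big)+\frac{c_2g_r^2}D.$$
Choose $\delta$ so small that, for large $D$, we have $\chi_r\le1$, $c_3\chi_r\le1/(20K)$ and $\sum_r\Delta_r\le1$.

Let $u$ be at distance $r$ below $v$, with $n\le(4/5)^rn_2$ visits. We claim:

1. if $n\ge2$, its children have at most $4n/5$ visits;
2. if $n>n_1$, then $|Q_u(n)-U_u|\le c_0+1+\sum_{j\ge r}\Delta_j$.

We use induction from the terminals and, at each node, on $n$. Lemma 8 covers $n\le n_1$. For larger $n$, claim 1 at earlier counts places the children within the range of the induction hypothesis. Tameness gives $|U_{ua}-U_u|\le2h+2r+2$. So Lemma 7 applies with $g_r$ and $\chi_r$. This proves claim 1, and it gives $n_a\ge n/(2K)$, hence $\nu/\sqrt{n_a}\le1$.

Each child now satisfies $|Q_{ua}-U_{ua}|\le c_0+1+\sum_{j>r}\Delta_j$ and $|Q_{ua}-U_u|\le g_r$. Moreover,
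$$\sum_a\frac{n_a}nQ_{ua}-U_u=\frac1K\sum_a(Q_{ua}-U_{ua})+\sum_a\Big(\frac{n_a}n-\frac1K\Big)(Q_{ua}-U_u).$$
The last sum and the correction (8) total at most $\Delta_r$. This proves claim 2.

By claim 1, during the first $n_2$ visits to $v$, every descendant visited twice lies within distance $O(L)$. By Lemma 6, each of these returns is at most $m_v+O(L)+L\sqrt D$. ∎

**Lemma 11 (Traps).** *There is $h$ with the following property. For every $H$ there is $\varepsilon>0$ such that w.h.p. every $\varepsilon$-optimal terminal has an $h$-tame ancestor $v$ with $1\le|v|\le D/2$ and $\eta_{v'}\ge H$.*

*Proof.* Fix a path $v_1,\dots,v_D$. Let $Y_i$ be the maximum of $|\eta_u|-(|u|-i)$ over the subtrees of the siblings of $v_i$. These variables are independent. By (5),
$$\mathbb P(Y_i>y)\le2K\sum_{r\ge0}K^re^{-2(y+r)^2}.$$

Suppose $Y_i\le h_0+i-j$ for all $i>j$. We claim that $v_j$ is $(h_0+4)$-tame. The bound is immediate for descendants off the path. On the path it follows by backward induction from
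$$|\eta_{v_i}|\le1+|\eta_{v_{i+1}}|/K+(1-1/K)Y_{i+1}.$$
With $h=h_0+4$, the path therefore has at most $\sum_i(Y_i-h_0)_+$ nodes that are not $h$-tame.

Put $t=5\log(4K)$, and choose $h_0$ so that $\mathbb Ee^{t(Y_i-h_0)_+}\le2$. The last sum exceeds $D/5$ with probability at most $(2K)^{-D}$. By a union bound, w.h.p. every path has at least $D/4$ tame nodes at depths between $1$ and $D/2$.

For $|v'|\le D/2$ and large $D$, we have $\mathbb P(\eta_{v'}\ge H)\ge q$ for some $q=q(H)>0$. To see this, fix $a>0$ with $\mathbb P(X\ge\mu+a)>0$. Require all rewards in the first $\lceil(H+1)/a\rceil$ levels below $v'$ to be at least $\mu+a$. The rest of $\eta_{v'}$ is centered with variance at most $1/4$, so it is at least $-1$ with probability at least $3/4$.

Condition on the rewards of the fixed path, and reveal the side subtrees from the bottom up. Whether $v_j$ is tame is known before the subtree of $v_j'$ is revealed. So the probability of having at least $D/4$ tame nodes in the top half, none with $\eta_{v_j'}\ge H$, is at most $(1-q)^{D/4}$. By (1), the expected number of $\varepsilon$-optimal paths of this kind is at most $e^{t^*\varepsilon D}(1-q)^{D/4}$. This tends to zero for small $\varepsilon$. ∎

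**Proof of Theorem 6.** Take $h$ from Lemma 11 and $\delta$ from Lemma 10, and put
$$H=h+2c_0+5+2\sqrt{A/\delta}.$$
Take $\varepsilon<(x^*-\mu)/2$ from Lemma 11. Suppose an $\varepsilon$-optimal terminal is reached, and let $v$ be its ancestor given by that lemma. Then $U_{v'}-U_v\ge H-h-1$.

By Lemma 9, the index of $v'$ is always at least $U_{v'}-c_0-1$. By Lemma 10, if $v$ has $n_2$ visits, its index is at most $U_v+c_0+2+2\sqrt{A/\delta}$. This is strictly smaller, so $v$ receives at most $n_2$ visits.

By Lemmas 6 and 10, every return through $v$ is then at most
$$m_v+o(D)\le\frac{x^*+\mu}2D+o(D)<(x^*-\varepsilon)D,$$
a contradiction. ∎
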